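\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Epar}{E_{\rm par}}
\newcommand{\Eint}{E_{\rm int}}

\begin{document}
\title{\textbf{Soft Covering with Several Observers:\\
The Communication Needed to Detect a Random Codeword}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Below the soft covering threshold, $R<I=I(X;Y)$, an observer of the output of a
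discrete memoryless channel can tell a random codebook of rate $R$ from an
i.i.d.\ input, with false-alarm (FA) exponent $I-R$. We ask how much of this
ability survives when the output is cut into $k$ equal segments, held by $k$
sensors that all know the codebook and may communicate $nB$ nats in total.
The missed-detection probability is kept below a fixed level, and $R\ne I/k$.

For sensors that report once to a fusion center, we find the exact FA exponent,
with a strong converse. It equals $\min\{I-R,\,I-kR+(k-1)B/k\}$ for $R<I/k$ and
$[F(B)-R]_+$ for $R>I/k$, where $F$ is the information bottleneck function.
Unless $F(B)=I$, it jumps at $R=I/k$.

For sensors that interact on a blackboard, in any number of rounds, we find the
exact exponent for $R<I/k$. For $I/k<R<I$, we prove that the exponent is positive
if and only if
\[
B>B^*=\tfrac{k-1}{k}\,F^{-1}\!\left(\tfrac{kR-I}{k-1}\right),
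\]
and that it has the centralized value $I-R$ when $B>B^*+I/k$. This second
threshold is also sharp if $R\le(k-1)I/k$. Between the two thresholds we give
upper and lower bounds, which coincide for the noiseless channel.
\end{abstract}

\section{Introduction}
\label{sec:intro}

According to the soft covering lemma \cite{Wyner75,HV93}, a random codebook of
rate above $I=I(X;Y)$ produces a channel output that imitates the response to an
i.i.d.\ input. Merhav \cite{M26a} recently recast this statement as a
Neyman--Pearson problem. An observer who knows the codebook $\calC$ must decide
whether $y^n$ was drawn from $P_Y^{\otimes n}$ (hypothesis $\calH_0$) or from the
codebook mixture $P_{Y^n|\calC}$ (hypothesis $\calH_1$). The false-alarm (FA) and
missed-detection (MD) probabilities can both decay exponentially if and only if
$R<I$.

The evidence used by this test is not local. If $y^n$ is cut into $k$ equal
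segments and $I/k<R<I$, then every segment is soft-covered, although the whole
sequence is not. The codebook shows itself only in the dependence between the
segments. This suggests the question studied here: \emph{if the segments are held
by $k$ sensors, all of which know the codebook, how much must they communicate in
order to detect it?} We consider \emph{parallel} schemes, where each sensor sends
one message to a fusion center, and \emph{interactive} schemes, where the sensors
take turns writing on a common blackboard. In both cases the total budget is $nB$
nats.

The answer involves the information bottleneck function $F$ of the pair $(X,Y)$.
Leaving aside the single rate $R=I/k$, the soft covering threshold $I$ is
replaced by
\begin{equation}
R_{\rm par}(B)=\max\Bigl\{\frac Ik,\,F(B)\Bigr\},\qquad
R_{\rm int}(B)=\frac Ik+\frac{k-1}{k}\,F\Bigl(\frac{kB}{k-1}\Bigr),
\label{eq:thresholds}
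\end{equation}
for parallel and interactive schemes, respectively. For parallel schemes we
determine the best FA exponent at a fixed MD level. It is in general
discontinuous at $R=I/k$. Below this rate the sensors decode and compare their
results. Above it, quantizers designed without the codebook are optimal.
For interactive schemes, $R_{\rm int}(B)$ is reached by a very simple protocol:
$k-1$ sensors quantize their segments, and the last one tries to decode. We prove
that no number of rounds, and no use of the codebook, improves this threshold.
Once it is crossed, however, interaction is very effective. Slightly more than
$I/k$ further nats per symbol restore the full centralized exponent.

The difficulty lies in the converse parts. Given $\calC$, the observations under
$\calH_1$ are not memoryless. Nor can one average over $\calC$ to make them so,
because the sensors choose their maps after seeing it. A sensor may, for example,
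use the union of the noise spheres around any chosen set of codewords as one
quantization region. Our main observation is that such tailoring is limited by the
mutual information, and not by the number of possible regions. The set of inputs
about which a region provides at least $ni$ nats of information can be described,
to sufficient accuracy, by about $e^{n(I/k-i)}$ bits. Informative regions are
therefore simple, and a random codebook cannot be unusual with respect to them.

We now place these results among earlier ones. Centralized detection of a random
codeword was analyzed by Weinberger and Merhav \cite{WM14} and, for the present
pair of hypotheses, in \cite{M26a}. Subsequent work treats typical codes and
mismatched detectors \cite{M26b}, and second-order detection of channel
perturbations near the threshold \cite{CC26}. In these works one observer sees all
of $y^n$.

Ahlswede and Csisz\'ar \cite{AC86} showed that $F$, later named the information
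bottleneck \cite{TPB99}, is the exponent of rate-limited testing against
independence for memoryless data. The same function governs \emph{oblivious}
relaying \cite{SSSK08,EZCS,WJ25}, where the relays are denied the codebook by
assumption. The converse proofs there rely on that assumption. Closest to our
concern is the work of Wu and Xie \cite{WX09}, who asked whether a relay that
cannot decode a random code gains from knowing it. They proved that it does not
if the observation is to be reproduced losslessly.

Our results go beyond these in the following ways.
\begin{enumerate}[noitemsep]
\item \emph{Lossy, codebook-dependent processing.} The converses hold, for a
typical codebook, simultaneously for all schemes within the budget.
\item \emph{Unlimited interaction.} The threshold $R_{\rm int}(B)$ is
single-letter, although the number of rounds is unrestricted.
\item \emph{Strong converses.} The bounds hold at every MD level below one.
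\end{enumerate}

Several tools are borrowed. Approximating an average by a short sample is
Maurey's empirical method \cite{Pisier81}. Combining doubly exponential
concentration with a union bound is familiar from Cuff's strong soft covering
lemma \cite{Cuff16}. The product form of transcripts, and the idea of showing that
large rectangles cannot avoid one of the hypotheses, come from communication
complexity \cite{Yao83,KN97}. Lemma~\ref{lem:image} is a version of the image-size
bound of \cite{AGK76}, which we prove by a change of measure as in \cite{TW20}.

Section~\ref{sec:notation} defines the problem, and Section~\ref{sec:main} states
the two theorems. Their consequences are drawn in Section~\ref{sec:phase} and
evaluated for the binary symmetric channel in Section~\ref{sec:numerics}.
Section~\ref{sec:conclusion} lists open problems. The theorems are proved in the
appendix.

\section{Notation Conventions and Basic Background}
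\label{sec:notation}

Logarithms are natural, $[a]_+=\max\{a,0\}$, and $a_n\doteq b_n$ means that
$\frac1n\ln(a_n/b_n)\to0$. We fix a discrete memoryless channel $W$ with finite
alphabets $\calX,\calY$ and an input distribution $P_X$. The output marginal is
$P_Y$. We assume that $P_X$ and $P_Y$ are strictly positive and that
$I=I(X;Y)>0$. The number of sensors $k\ge2$ is fixed, $n$ runs over multiples of
$k$, and
\[
d=n/k,\qquad J=I/k,\qquad \rho=(k-1)/k .
\]
Sequences are divided into segments of length $d$, written
$x^n=(\bx_1,\ldots,\bx_k)$ and $y^n=(\by_1,\ldots,\by_k)$. Sensor $j$ observes
$\by_j$. We write $Q=P_Y^{\otimes d}$, and $W(\by|\bx)$ for the channel acting on a
segment.

The codebook $\calC=\{x^n(m)\}_{m=1}^M$, $M=\lceil e^{nR}\rceil$, $R>0$, is drawn
independently from a distribution $P_n$ on $\calX^n$ such that
\begin{equation}
P_n\le\kappa_nP_X^{\otimes n},\qquad \kappa_n\doteq1 .
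\label{eq:kappa}
\end{equation}
This covers the i.i.d.\ ensemble, with $\kappa_n=1$, and the constant-composition
ensemble of \cite{M26a}, with $\kappa_n=(n+1)^{|\calX|}$. Under $\calH_0$ the
channel input is drawn from $P_X^{\otimes n}$, so that $y^n\sim P_Y^{\otimes n}$.
Under $\calH_1$ it is a uniformly chosen codeword.

Fix a budget $B>0$. We consider two classes of schemes.
\begin{itemize}
\item In a \emph{parallel scheme}, sensor $j$ maps $\by_j$ to a message $u_j$ with
at most $e^{nB/k}$ possible values. The transcript is $\pi=(u_1,\ldots,u_k)$.
\item In an \emph{interactive scheme}, the sensors write bits on a blackboard, one
at a time, and at most $nB/\ln2$ in all. The bits written so far determine whether
the protocol stops and, if not, who writes next. Each bit may depend on the
writer's segment and on all previous bits. The transcript $\pi$ is the final
content of the board.
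\end{itemize}
In both cases there are at most $e^{nB}$ transcripts, the sensors may randomize
privately, and the decision is a function of $\pi$. To \emph{accept} is to decide
$\calH_1$. \emph{The entire scheme may depend on $\calC$.}

Let $\alpha_n$ and $\beta_n$ be the FA and MD probabilities, averaged over
$\calC$. Fix $\beta_0\in(0,1)$. We define $\Epar(R,B)$ as the supremum of
$\liminf_n(-\frac1n\ln\alpha_n)$ over sequences of parallel schemes with
$\beta_n\le\beta_0$ for large $n$. The exponent $\Eint(R,B)$ is defined in the same
way for interactive schemes. None of our bounds depends on $\beta_0$.

The information bottleneck function is
\begin{equation}
F(b)=\max\{I(X;U):\ I(Y;U)\le b,\ \ X - Y - U\ \text{a Markov chain}\},\qquad b\ge0,
\end{equation}
where $(X,Y)\sim P_{XY}=P_X\otimes W$ and $U$ has a finite alphabet. It is concave
and continuous, satisfies $F(b)\le\min\{b,I\}$, and increases strictly from
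$F(0)=0$ until it reaches $I$. Hence $F^{-1}$ is well defined on $[0,I)$.

The following known facts will be used.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item\label{T1} \textbf{Quantization} \cite[Theorem~2]{AC86}. $F(b)$ is the
supremum of $\frac1NI(X^N;f(Y^N))$, for i.i.d.\ pairs, over all $N$ and all maps
$f$ with at most $e^{Nb}$ values.
\item\label{T2} \textbf{Chernoff bounds.} Let $Z$ be a sum of independent
$[0,1]$-valued variables, and let $0<\xi\le1$. If $\E Z\le\mu$, then
$\Pr\{Z\ge(1+\xi)\mu\}\le e^{-\xi^2\mu/3}$. If $\E Z\ge\mu$, then
$\Pr\{Z\le(1-\xi)\mu\}\le e^{-\xi^2\mu/2}$.
\item\label{T3} \textbf{Bounded differences} \cite{McD89}. If a function $\Phi$ of
$M$ independent variables changes by at most $c$ when one of them is changed, then
$\Pr\{\Phi>\E\Phi+\xi\}\le\exp\{-2\xi^2/(Mc^2)\}$ for $\xi>0$.
\end{enumerate}

\section{Main Results}
\label{sec:main}

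Our first theorem settles the parallel problem at every rate except $R=J$.

\begin{theorem}\label{thm:par}
For every $B>0$,
\begin{equation}
\Epar(R,B)=
\begin{cases}
\min\{I-R,\ I-kR+\rho B\}, & 0<R<J,\\[2pt]
[F(B)-R]_+, & R>J.
\end{cases}
\label{eq:par}
\end{equation}
If $R>\max\{J,F(B)\}$, then every sequence of parallel schemes satisfies
\begin{equation}
\kappa_n\alpha_n+\beta_n\ge1-o(1).
\label{eq:blind}
\end{equation}
\end{theorem}

For the interactive problem with $J<R<I$, define the critical budget
\begin{equation}
B^*=B^*(R)=\rho\,F^{-1}\Bigl(\frac{R-J}{\rho}\Bigr).
\end{equation}
For $r=B-B^*\in[0,J]$, define also
\begin{align}
\overline E(R,B)&=\max_{c\in\{1,\ldots,k\}}\ \min\bigl\{cr,\ I-R-(c-1)(J-r)\bigr\},
\label{eq:upper}\\
\underline E(R,B)&=\max_{\substack{b_1,\ldots,b_k\ge0\\ b_1+\cdots+b_k\le B}}\
\sum_{j=1}^k[J-i_j-s]_+,
\label{eq:lower}
\end{align}
where $i_j=F(kb_j)/k$ and $s=[R-\sum_ji_j]_+$.

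\begin{theorem}\label{thm:int}
Let $B>0$. If $0<R<J$, then
\[
\Eint(R,B)=\min\{I-R,\ I-kR+(k-1)B\}.
\]
If $R\ge I$, then $\Eint(R,B)=0$. If $J<R<I$, then the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For $B<B^*$, $\Eint(R,B)=0$, and every sequence of interactive schemes
satisfies \eqref{eq:blind}.
\item For $B^*\le B\le B^*+J$, \
$\underline E(R,B)\le\Eint(R,B)\le\overline E(R,B)$.
\item For $B>B^*+J$, $\Eint(R,B)=I-R$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the i.i.d.\ ensemble, \eqref{eq:blind} says that no scheme does asymptotically
better than guessing. It is a soft covering lemma for observers with limited
communication, valid at rates below $I$. The factor $\kappa_n$ accounts for the
fact that a fixed composition can itself be detected, with a polynomially small FA
probability.
\end{remark}

\begin{remark}\label{rem:typical}
Every upper bound $E$ is proved in the form
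$1-\beta\le e^{n(E+\epsilon)}\alpha+o(1)$, where $\alpha$ and $\beta$ are the error
probabilities given $\calC$. The inequality holds for all schemes at once, outside
a set of codebooks of vanishing probability. Being linear, it also covers common
randomness. In the achievability proofs, the FA bound holds for every codebook and
$\beta_n$ decays exponentially. The theorems therefore describe the typical
codebook as well as the ensemble average.
\end{remark}

\section{Properties and Phase Structure}
\label{sec:phase}

\subsection{The Neyman--Pearson tradeoff zone}

In \cite{M26a}, soft covering appears as the disappearance of the zone in which
both error exponents are positive. The next corollary locates this event under a
communication constraint.

\begin{corollary}\label{cor:zone}
Let $B>0$ and $R\ne J$. Both error probabilities can decay exponentially with
parallel schemes if and only if $R<R_{\rm par}(B)$, and with interactive schemes
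if and only if $R<R_{\rm int}(B)$, where the thresholds are given by
\eqref{eq:thresholds}. In particular, for $J<R<I$, $\Eint(R,B)>0$ if and only if
$B>B^*$.
\end{corollary}

\begin{proof}
In view of Remark~\ref{rem:typical}, only the interactive case with $J<R<I$ needs
an argument. There, $R<R_{\rm int}(B)$ is equivalent to $B>B^*$. For $B\le B^*$ the
exponent vanishes, since $\overline E=0$ at $r=0$. For $B^*<B\le B^*+J$, take
$b_k=0$ and $b_j=B/(k-1)$ for $j<k$ in \eqref{eq:lower}. Then
$\sum_ji_j=\rho F(B/\rho)>R-J$, so $s<J$ and the $k$th term is positive. Larger
budgets are covered by Theorem~\ref{thm:int}(c).
\end{proof}

If $F(B)<I$, then $R_{\rm int}(B)\ge J+\rho F(B)>R_{\rm par}(B)$. Interaction thus
strictly enlarges the range of detectable rates.

\subsection{Phase transitions}

\begin{corollary}[Jump of the parallel exponent]
If $B>0$ and $F(B)<I$, then $\Epar(\cdot,B)$ has a downward jump at $R=J$, of size
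$\rho\min\{B,I\}-[F(B)-J]_+>0$.
\end{corollary}

\begin{proof}
The two terms are the one-sided limits in \eqref{eq:par}. The first is positive,
and $F(B)-J<\rho F(B)\le\rho\min\{B,I\}$.
\end{proof}

\begin{corollary}[Cost of the centralized exponent]\label{cor:full}
Let $J<R\le I-J$. Then $\Eint(R,B)=I-R$ for $B>B^*+J$, and $\Eint(R,B)<I-R$ for
$B<B^*+J$.
\end{corollary}

\begin{proof}
Let $0\le r<J$. In \eqref{eq:upper}, the term $c=1$ is at most $r<J\le I-R$, and
every term with $c\ge2$ is at most $I-R-(J-r)$.
\end{proof}

In this range of rates, the budget needed for any positive exponent and the budget
needed for the best one differ by exactly $I/k$. As the number of sensors grows,
the transition becomes all-or-nothing. Indeed, fix $R\in(0,I)$ and $B$. Since
$B^*\to F^{-1}(R)$ as $k\to\infty$, for all large $k$ the interactive exponent is
$0$ if $F(B)<R$ and $I-R$ if $F(B)>R$. The parallel exponent stays at
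$[F(B)-R]_+$.

\begin{corollary}[Noiseless channel]
Let $Y=X$ and $J<R<I$. Then $B^*=R-J$, and $\Eint(R,B)=\overline E(R,B)$ for all
$B\in[R-J,R]$.
\end{corollary}

\begin{proof}
Here $F(b)=\min\{b,I\}$. Let $j_0=\lfloor B/J\rfloor\le k-1$. In \eqref{eq:lower},
give the budget $J$ to $j_0$ sensors and the remainder $B-j_0J$ to one more. Then
$s=J-r$, and
\[
\underline E\ge(k-j_0-1)r+[r+j_0J-B]_+ .
\]
In \eqref{eq:upper}, the terms with $c<k-j_0$ are at most $(k-j_0-1)r$. The second
entry of the minimum equals $cr+(k-c)J-B$, which is non-increasing in $c$. So the
terms with $c\ge k-j_0$ are at most $(k-j_0)r+j_0J-B$. Hence
$\overline E\le\underline E$.
\end{proof}

\section{Numerical Illustration: Binary Symmetric Channel}
\label{sec:numerics}

In this section only, rates and exponents are in bits. For a binary symmetric
channel with crossover probability $p$ and a uniform input, Mrs.\ Gerber's lemma
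\cite{WZ73} gives
\[
F(b)=1-h_{\rm b}\bigl(p*h_{\rm b}^{-1}(1-b)\bigr),\qquad 0\le b\le1,
\]
where $h_{\rm b}$ is the binary entropy and $p*q=p(1-q)+q(1-p)$. Take $p=0.11$,
$k=4$ and $B=0.5$. Then $I\approx0.500$, $J\approx0.125$, $F(1/2)\approx0.287$ and
$F(2/3)\approx0.371$. All values below are rounded.

Parallel schemes attain the centralized exponent $0.500-R$ up to $R=0.125$. There
the exponent falls from $0.375$ to $0.162$. It then decreases linearly and vanishes
at $R_{\rm par}=0.287$.

Interactive schemes with the same budget retain the centralized exponent up to
$R=J+\frac34F(1/2)=0.340$, and by Corollary~\ref{cor:full} they lose it at that
rate. Their exponent remains positive up to $R_{\rm int}=0.403$. For
$0.403<R<0.500$, a single observer detects the codebook with exponentially small
errors. The four sensors have exponent zero and, for the i.i.d.\ ensemble, can
asymptotically do no better than guess.

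\section{Conclusion and Outlook}
\label{sec:conclusion}

When the channel output is divided among observers with a limited budget, the soft
covering threshold moves from $I$ to the values in \eqref{eq:thresholds}. For
$R>I/k$, the optimal parallel exponent and the interactive threshold are both
attained by quantizers that ignore the codebook, followed by a decision that uses
it. The following questions remain open.

\begin{enumerate}[noitemsep]
\item \emph{The interactive window.} For noisy channels, we have not determined
$\Eint$ when $B^*<B\le B^*+I/k$.
\item \emph{The full tradeoff.} We have fixed the MD level. The best FA exponent
for a prescribed positive MD exponent is not addressed.
\item \emph{The critical rate.} The jump at $R=I/k$ calls for a second-order
analysis.
\item \emph{Finite memory.} A detector that reads $y^n$ once, with $e^{nB}$ states,
resembles a blackboard that can be erased. Our proofs use the fact that nothing is
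erased.
\end{enumerate}

\appendix
\section*{Appendix -- Proofs of Theorems~\ref{thm:par} and~\ref{thm:int}}
\setcounter{section}{1}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $\epsilon>0$ is a small constant and $n$ is large.

\subsection{Achievability}

Call an event \emph{rare} if its probability under $\calH_1$, averaged over
$\calC$, is exponentially small. By \eqref{eq:kappa}, an event concerning the
transmitted input and the output is rare if it is exponentially unlikely for an
i.i.d.\ input.

Put $\Gamma_j(m)=W(\by_j|\bx_j(m))/Q(\by_j)$, and say that $m$ \emph{matches} at
sensor $j$ if $\Gamma_j(m)\ge e^{n(J-\epsilon)}$. The transmitted index rarely fails
to match. Under $\calH_0$, for any fixed codebook, a given index matches with
probability at most $e^{-n(J-\epsilon)}$, independently at different sensors.

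\paragraph{The case $R<J$.}
Take $\epsilon<J-R$. A wrong codeword is independent of $y^n$, so
$\E\Gamma_j(m)\le\kappa_n$ for it. By Markov's inequality and the union bound, it is
rare for any wrong index to match. Divide the indices into $K\le M$ bins of size at
most $2M/K$. The \emph{report} of a sensor is the bin of its smallest matching
index, or a blank if there is none. Accept if all sensors report the same bin. Then
MD is rare, and
\[
\alpha_n\le K\bigl(2Me^{-n(J-\epsilon)}/K\bigr)^k .
\]
In a parallel scheme all reports are sent, which allows
$K\doteq e^{n\min\{R,B/k\}}$. In an interactive scheme, sensor~1 writes its report
and each of the others confirms or denies it with one bit, which allows
$K\doteq e^{n\min\{R,B\}}$. Letting $\epsilon\to0$ gives the claimed exponents.

\paragraph{Quantization and the list.}
Fix $b_1,\ldots,b_k$. Let $i_j$ and $s$ be as in \eqref{eq:lower}, and put
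$i=\sum_ji_j$. Sensor $j$ takes a nearly optimal map from \ref{T1} for the rate
$kb_j$ and applies it to consecutive blocks of $\by_j$, ignoring a bounded
remainder. The result $u_j$ has at most $e^{nb_j}$ values. Let
\[
\lambda_j(m)=\Pr\{u_j\,|\,\bx_j(m)\}\big/\Pr\{u_j\,|\,\calH_0\}.
\]
For an i.i.d.\ input, $\ln\lambda_j$ is a sum of bounded i.i.d.\ terms. So, for the
transmitted index, the event $|\frac1n\ln\lambda_j-i_j|>\epsilon$ is rare.

The \emph{list} consists of the indices with
$\prod_j\lambda_j(m)\ge e^{n(i-k\epsilon)}$. It rarely omits the transmitted index.
The expected number of wrong indices in it is at most
$\kappa_nMe^{-n(i-k\epsilon)}$, so its size rarely exceeds $e^{n(s+2k\epsilon)}$.

\paragraph{Parallel schemes, $R>J$.}
Take $b_j=B/k$, so that $i=F(B)$, and accept if the list is non-empty. By Markov's
inequality, $\alpha_n\le Me^{-n(F(B)-k\epsilon)}$.

\paragraph{The bound $\underline E$.}
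The sensors write $u_1,\ldots,u_k$, and reject if the list is longer than
$e^{n(s+2k\epsilon)}$. Otherwise, sensor $j$ writes whether some listed $m$ satisfies
\begin{equation}
\Gamma_j(m)\ge e^{n(J-i_j-2\epsilon)}\lambda_j(m).
\label{eq:check}
\end{equation}
They accept if all answers are positive. MD is again rare. Under $\calH_0$ and given
the messages, the segments are independent and $\Gamma_j(m)$ has conditional mean
$\lambda_j(m)$. Hence
\[
\alpha_n\le\prod_{j=1}^k\min\bigl\{1,\ e^{-n(J-i_j-s-(2k+2)\epsilon)}\bigr\}.
\]
The $O(k)$ extra bits are absorbed by decreasing the $b_j$ slightly, as $F$ is
continuous.

\paragraph{Theorem~\ref{thm:int}(c).}
Choose $B_1\in(B^*,B-J)$, and take $b_k=0$ and $b_j=B_1/(k-1)$ for $j<k$. Then
$i+J>R$ and $s<J$. After the messages are written, reject if the list is too long,
as above. Otherwise, sensor $k$ writes the position in the list of the first index
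$\hat m$ that satisfies \eqref{eq:check} for $j=k$, or rejects if there is none. For
small $\epsilon$, this costs at most $nJ$ nats. Each sensor then writes whether
$\hat m$ matches, and they accept if it matches at all of them.

For a wrong index, $\Gamma_k(m)\prod_{j<k}\lambda_j(m)$ has mean at most $\kappa_n$.
So the probability that some wrong listed index satisfies \eqref{eq:check} for
$j=k$ is at most $\kappa_nMe^{-n(i+J-(k+2)\epsilon)}$, and MD is rare. A false alarm
requires one index to match everywhere, so $\alpha_n\le Me^{-n(I-k\epsilon)}$.

\subsection{The centralized bound and the converses for $R<J$}

From now on, $\alpha$ and $\beta$ are the error probabilities of a scheme for a
given codebook, and $P_0$, $P_1$ are the probabilities under the two hypotheses. A
statement holds for \emph{typical} $\calC$ if it holds outside a set of codebooks of
vanishing probability. These sets, and all $o(1)$ terms, are independent of the
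scheme. An inequality $1-\beta\le e^{nE}\alpha+o(1)$ for typical $\calC$ can be
averaged over $\calC$, and then bounds the exponent by $E$.

In both classes of schemes, the transcript has the product form
\begin{equation}
\Pr\{\pi\,|\,y^n\}=\prod_{j=1}^k\phi_{j,\pi}(\by_j),\qquad 0\le\phi_{j,\pi}\le1 .
\label{eq:rect}
\end{equation}
Here $\phi_{j,\pi}$ is the product of the conditional probabilities of the symbols
that sensor $j$ contributes to $\pi$. With
$q_j(\pi)=\sum_{\by}Q(\by)\phi_{j,\pi}(\by)$, we have $P_0(\pi)=\prod_jq_j(\pi)$.
Transcripts with $P_0(\pi)=0$ never occur, and we discard them. Let $V(\pi|x^n)$ be
the probability of $\pi$ when the channel input is $x^n$.

Under $\calH_1$, the ratio $P_{Y^n|\calC}(y^n)/P_Y^{\otimes n}(y^n)$ is the sum of
two parts. The transmitted codeword contributes at most $e^{n(I+\epsilon/2)}/M$ with
probability $1-o(1)$. The contribution of the others has mean at most $\kappa_n$.
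Hence, for typical $\calC$, the ratio is at most $e^{n([I-R]_++\epsilon)}$ with
$P_1$-probability $1-o(1)$. This gives
$1-\beta\le e^{n([I-R]_++\epsilon)}\alpha+o(1)$, so both exponents are at most
$[I-R]_+$.

Now let $R<J$. The same argument shows that the likelihood ratio of segment $j$
alone is at most $\Gamma=e^{n(J-R+\epsilon)}$ with $P_1$-probability $1-o(1)$. Call
this event $\mathcal E_j$, and define
\[
p(\pi)=P_1\{\pi,\ \mathcal E_1,\ldots,\mathcal E_k\},\qquad
p_j(\pi)=\E_{P_1}\bigl[\phi_{j,\pi}(\by_j)\one\{\mathcal E_j\}\bigr].
\]
Then $p(\pi)\le p_j(\pi)\le\Gamma q_j(\pi)$ for every $j$.

Put $b=B/k$ for parallel schemes and $b=B$ for interactive ones. The transcripts
with $\min_jp_j(\pi)<e^{-n(b+\epsilon)}$ have total $p$-mass at most
$ke^{-n\epsilon}$. For interactive schemes, this follows by counting transcripts.
For parallel schemes, it follows by counting the values of each $u_j$, because
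$p_j(\pi)=P_1\{u_j,\mathcal E_j\}$. Every other transcript satisfies
\[
p(\pi)\le p_1(\pi)\le e^{n(k-1)(b+\epsilon)}\prod_jp_j(\pi)
\le e^{n(k-1)(b+\epsilon)}\Gamma^kP_0(\pi).
\]
Summing over the accepting transcripts bounds the exponent by $I-kR+(k-1)b$. This
completes the proofs for $R<J$ and for $R\ge I$, and of
Theorem~\ref{thm:int}(c), apart from \eqref{eq:blind}.

\subsection{Decomposition of a scheme into cells}

Set $\eta=1/n$ and $G=e^{n(J+\epsilon)}$. Define
\[
v_\ell=\eta(1+\eta)^\ell,\qquad w_0=v_0,\qquad w_\ell=v_\ell-v_{\ell-1}\quad(\ell\ge1).
\]
A \emph{level} is an integer $\ell\ge0$ with $v_\ell\le G$. There are
$\Lambda=O(n^2)$ levels. For $\phi:\calY^d\to[0,1]$ with $q=\E_Q\phi>0$, define
\[
h(\bx)=\frac1q\sum_{\by}\phi(\by)\min\{W(\by|\bx),\,GQ(\by)\}.
\]
Then $0\le h\le G$ and $qh\le1$, and $h$ has mean at most one under
$P_X^{\otimes d}$. The first lemma says that the high level sets of $h$ have short
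descriptions, whatever $\phi$ may be.

\begin{lemma}\label{lem:simple}
For each level $\ell$ there is a family $\calS_\ell$ of subsets of $\calX^d$, with
$\ln|\calS_\ell|\le n^5G/v_\ell$, such that for every $\phi$ some
$S_\ell(\phi)\in\calS_\ell$ satisfies
\begin{equation}
\{h\ge v_{\ell+1}\}\subseteq S_\ell(\phi)\subseteq\{h\ge v_\ell\}.
\label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
Let $g(\bx,\by)=\min\{W(\by|\bx)/Q(\by),G\}$, $T=33n^3\ln|\calX|$ and
$L=\lceil TG/v_\ell\rceil$. Let $\calS_\ell$ consist of all sets of the form
\[
\Bigl\{\bx:\ \frac1L\sum_{t=1}^Lg(\bx,\by^{(t)})\ge(1+\eta/2)v_\ell\Bigr\},
\qquad \by^{(1)},\ldots,\by^{(L)}\in\calY^d .
\]
Then $\ln|\calS_\ell|\le Ld\ln|\calY|\le n^5G/v_\ell$.

Draw the $\by^{(t)}$ independently from $Q\phi/q$, so that each
$g(\bx,\by^{(t)})$ has mean $h(\bx)$. Apply \ref{T2} to the variables $g/G$. A point
with $h(\bx)<v_\ell$ is included with probability at most $e^{-\eta^2T/12}$. Since
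$1+\eta/2\le(1-\eta/4)(1+\eta)$, a point with $h(\bx)\ge v_{\ell+1}$ is excluded with
probability at most $e^{-\eta^2T/32}$. As $|\calX|^de^{-\eta^2T/32}<1$, some sample
makes neither error at any point.
\end{proof}

Fix the choice of $S_\ell(\phi)$ once and for all, and put
$\tilde h=\sum_\ell w_\ell\one_{S_\ell(\phi)}$. Then
\begin{equation}
(1-2\eta)h-\eta\le\tilde h\le h .
\label{eq:layer}
\end{equation}
The upper bound follows from \eqref{eq:sandwich}. The lower bound is trivial where
$h<v_1$. Where $v_\ell\le h<v_{\ell+1}$ with $\ell\ge1$, we have
$\tilde h\ge v_{\ell-1}\ge h/(1+\eta)^2$.

A \emph{cell} of a scheme is a tuple $a=(\pi,\ell_1,\ldots,\ell_k)$ consisting of a
transcript and $k$ levels. Its set and its weight are
\[
S_a=S_{\ell_1}(\phi_{1,\pi})\times\cdots\times S_{\ell_k}(\phi_{k,\pi}),\qquad
\nu(a)=\prod_jq_j(\pi)w_{\ell_j}\le P_0(\pi)\prod_jv_{\ell_j}.
\]
Write $h_j,\tilde h_j$ for the functions associated with $\phi_{j,\pi}$, evaluated at
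$\bx_j$. By \eqref{eq:layer},
\begin{equation}
\sum_{\ell_1,\ldots,\ell_k}\nu(a)\one\{x^n\in S_a\}=\prod_jq_j\tilde h_j\le V(\pi|x^n).
\label{eq:sub}
\end{equation}
We may therefore extend the experiment as follows. Given the input $x^n$ and the
transcript $\pi$, select the cell $a=(\pi,\ell_1,\ldots,\ell_k)$ with probability
$\nu(a)\one\{x^n\in S_a\}/V(\pi|x^n)$. With the remaining probability, select no
cell.

Let $N(S)=\#\{m:x^n(m)\in S\}$. These counts take the place of the type-class
enumerators of \cite{M26a}. The probability of the cell $a$ is
\[
\mu_1(a)=\nu(a)\frac{N(S_a)}{M},\qquad
\mu_0(a)=\nu(a)P_X^{\otimes n}(S_a),\qquad
\bar\mu(a)=\nu(a)P_n(S_a),
\]
under $\calH_1$, under $\calH_0$, and for a fresh input drawn from $P_n$,
respectively. We have $\bar\mu\le\kappa_n\mu_0$. In particular, for any set $D$ of
transcripts,
\begin{equation}
\bar\mu\{a:\pi\in D\}\le\kappa_nP_0(D).
\label{eq:dom}
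\end{equation}

The bottleneck function enters through the next lemma.

\begin{lemma}\label{lem:image}
Let $b\ge0$ and $\theta>F(b)$. There are $\gamma>0$ and sets
$\calT_L\subseteq\calY^L$ with the following properties for all large $L$. First,
$P_Y^{\otimes L}(\calT_L)\ge1-e^{-L\gamma}$. Second, if $\phi:\calY^L\to[0,1]$ has
mean $q\ge e^{-Lb}$ under $P_Y^{\otimes L}$, and if
$P_X^{\otimes L}(S)\le e^{-L\theta}$, then
\[
Z:=\E\bigl[\phi(Y^L)\one\{X^L\in S,\ Y^L\in\calT_L\}\bigr]\le e^{-L\gamma}q,
\]
where $(X^L,Y^L)\sim P_{XY}^{\otimes L}$.
\end{lemma}

\begin{proof}
For $\zeta>0$, let $\calT_L$ be the set of sequences whose type is within $\zeta$ of
$P_Y$ in $\ell_1$ distance. Its complement is exponentially unlikely. It suffices
to show that, for some $\zeta$, one always has $Z\le e^{-L\zeta}q$.

Suppose that $Z>e^{-L\zeta}q$. Let $\tilde P$ have density
$\phi\one_S\one_{\calT_L}/Z$ with respect to $P_{XY}^{\otimes L}$. Then
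\[
D(\tilde P_{X^L}\|P_X^{\otimes L})\ge L\theta,\qquad
D(\tilde P\|P_{XY}^{\otimes L})\le L(b+\zeta),\qquad
D(\tilde P_{X^L|Y^L}\|P_{X|Y}^{\otimes L}\,|\,\tilde P_{Y^L})\le L\zeta .
\]
The first bound holds because $\tilde P_{X^L}$ is supported on $S$, and the second
because the density is at most $1/Z$. For the third, the distribution
$P_{XY}^{\otimes L}\phi/q$ has the conditional law $P_{X|Y}^{\otimes L}$, and the
divergence of $\tilde P$ from it is $\ln(q/Z)$.

Under $\tilde P$, let $t$ be an independent uniform index, and put
$U=(t,X^{t-1},Y^{t-1})$ and $(X,Y)=(X_t,Y_t)$. The chain rule and the convexity of
the divergence give
\begin{gather*}
D(\tilde P_{X|U}\|P_X|\tilde P_U)\ge\theta,\qquad
D(\tilde P_{Y|U}\|P_Y|\tilde P_U)\le b+\zeta,\\
D(\tilde P_{X|YU}\|P_{X|Y}|\tilde P_{YU})\le\zeta .
\end{gather*}
Also $\|\tilde P_Y-P_Y\|_1\le\zeta$, by the definition of $\calT_L$.

These three divergences and the vector $\tilde P_Y$ are averages over $U$ of
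continuous functions of $\tilde P_{XY|U}$, which ranges over the distributions on
the support of $P_{XY}$. So together they lie in the convex hull of a fixed compact
set in finite dimension. If violations existed for arbitrarily small $\zeta$, a limit
point would lie in this hull too. It would yield a finite $U$ with
$(X,Y)\sim P_{XY}$, $X-Y-U$, $I(Y;U)\le b$ and $I(X;U)\ge\theta$. This contradicts
$\theta>F(b)$.
\end{proof}

\begin{lemma}\label{lem:cells}
The following hold uniformly over all schemes.
\begin{enumerate}[label=(\roman*)]
\item $\sum_a\bar\mu(a)=1-o(1)$ and, for typical $\calC$, $\sum_a\mu_1(a)=1-o(1)$.
\item The cells that violate
\begin{equation}
P_n(S_a)\ge\eta\Lambda^{-k}\Big/\prod_jv_{\ell_j}
\label{eq:thick}
\end{equation}
have total $\bar\mu$-mass at most $\eta$.
\item Let $A$ be a non-empty set of sensors, $\sigma=|A|/k$, $b\ge0$ and
$\theta>\sigma F(b/\sigma)$. The cells with $\prod_{j\in A}q_j(\pi)\ge e^{-nb}$ and
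$\prod_{j\in A}v_{\ell_j}\ge e^{n\theta}$ have total $\bar\mu$-mass $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\delta(x^n)=\sum_j\Pr\{W(\by_j|\bx_j)>GQ(\by_j)\,|\,\bx_j\}$. Since
\eqref{eq:rect} sums to one over $\pi$,
\[
1-\delta(x^n)\le\sum_\pi\prod_jq_jh_j\le1,\qquad
\sum_\pi q_j\prod_{i\ne j}q_ih_i\le1 .
\]
The last inequality is obtained by running the scheme with $\by_j$ drawn from $Q$.
By \eqref{eq:layer},
\[
\prod_jh_j-\prod_j\tilde h_j\le\sum_j(2\eta h_j+\eta)\prod_{i\ne j}h_i .
\]
Multiplying by $\prod_jq_j$ and summing over $\pi$ shows that, given $x^n$, no cell
is selected with probability at most $\delta(x^n)+3k\eta$. The mean of $\delta$ is
exponentially small under $P_X^{\otimes n}$, and hence under $P_n$. By Markov's
inequality, its average over a typical codebook is at most $\eta$.

(ii) Such a cell has $\bar\mu(a)\le\eta\Lambda^{-k}P_0(\pi)$, and each transcript has
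$\Lambda^k$ cells.

(iii) Fix $\pi$ with $\prod_{j\in A}q_j(\pi)\ge e^{-nb}$. If one of the cells in
question is selected, the input segments indexed by $A$ lie in
$S=\{\prod_{j\in A}h_j\ge e^{n\theta}\}$. By Markov's inequality, $S$ has i.i.d.\
probability at most $e^{-n\theta}$. Apply Lemma~\ref{lem:image} with $L=\sigma n$,
parameters $b/\sigma$ and $\theta/\sigma$, and $\phi=\prod_{j\in A}\phi_{j,\pi}$.
Under $\calH_0$ the other segments are independent of those in $A$. So the event that
the transcript is $\pi$, the inputs in $A$ lie in $S$, and the outputs in $A$ lie in
$\calT_L$ has probability at most $e^{-L\gamma}P_0(\pi)$. Sum over $\pi$ and add the
probability of the complement of $\calT_L$. This bounds the $\mu_0$-mass by
$2e^{-L\gamma}$, and the $\bar\mu$-mass by $2\kappa_ne^{-L\gamma}$.
\end{proof}

\subsection{The parallel converse for $R>J$}

Take $\epsilon<(R-J)/2$, so that $M/G\ge e^{n\epsilon}$. Fix $\theta>F(B)$, and put
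$\tau=\max\{1,e^{n(\theta+\epsilon-R)}\}$. For a parallel scheme with cell weights
$\nu$, define
\[
\Phi(\nu,\calC)=\sum_a\nu(a)\Bigl[\frac{N(S_a)}M-\tau P_n(S_a)\Bigr]_+
=\sum_a[\mu_1(a)-\tau\bar\mu(a)]_+ .
\]
By Lemma~\ref{lem:cells}(i) and \eqref{eq:dom},
\begin{equation}
1-\beta\le\tau\kappa_n\alpha+\Phi(\nu,\calC)+o(1).
\label{eq:parmain}
\end{equation}
The scheme was chosen with knowledge of $\calC$. The next lemma shows that $\Phi$
would be essentially as large for a codebook $\calC'$ drawn afresh from the ensemble.

\begin{lemma}\label{lem:fresh}
For typical $\calC$, every parallel scheme satisfies
$\Phi(\nu,\calC)\le\E_{\calC'}\Phi(\nu,\calC')+o(1)$.
\end{lemma}

\begin{proof}
A \emph{sketch} $\omega$ specifies, for each sensor $j$ and each level $\ell$, a list
of $T_\ell=\lceil n^2w_\ell\rceil$ members of $\calS_\ell$. Each entry has weight
$w_\ell/T_\ell\le n^{-2}$. Define $\Phi(\omega,\calC)$ by the formula above, summing
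over all choices of one entry per sensor, with product sets and product weights.
Since $\sum_\ell w_\ell\le G$, we have $0\le\Phi(\omega,\calC)\le G^k$. By
Lemma~\ref{lem:simple}, the logarithm of the number of sketches is at most
\[
k\sum_\ell(n^2v_\ell+1)\,n^5G/v_\ell\le2k\Lambda n^7G .
\]

Call $\omega$ \emph{admissible} if, for every $j$ and every $\bx\in\calX^d$, the
entries of sensor $j$ that contain $\bx$ have total weight at most $2$. In that case,
replacing one codeword changes $\Phi(\omega,\calC)$ by at most $2^k/M$. By \ref{T3},
the inequality
\begin{equation}
\Phi(\omega,\calC)\le\E_{\calC'}\Phi(\omega,\calC')+\eta
\label{eq:sketch}
\end{equation}
fails with probability at most $\exp\{-2\eta^2M/4^k\}$. As $M/G\ge e^{n\epsilon}$,
the union bound shows that a typical $\calC$ satisfies \eqref{eq:sketch} for all
admissible sketches.

Fix such a $\calC$ and any parallel scheme. Here $\phi_{j,\pi}=\phi_{j,u_j}$ depends
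only on $u_j$, and $q_j$ is a probability distribution on the messages of sensor $j$.
Form a random sketch by filling each entry, independently, with
$S_\ell(\phi_{j,u})$ for $u\sim q_j$. The entries of different sensors are
independent, so
\[
\E_\omega\Phi(\omega,\calC'')=\Phi(\nu,\calC'')\quad\text{for every codebook }\calC''.
\]
The weight with which sensor $j$ covers a point $\bx$ is a sum of independent terms
in $[0,n^{-2}]$. By \eqref{eq:layer}, its mean is at most
$\sum_u\Pr\{u|\bx\}=1$. By \ref{T2}, the sketch is inadmissible with probability at
most $k|\calX|^de^{-n^2/3}$. Averaging \eqref{eq:sketch} over $\omega$ gives
\[
\Phi(\nu,\calC)\le\E_{\calC'}\Phi(\nu,\calC')+\eta+G^kk|\calX|^de^{-n^2/3}.\qedhere
\]
\end{proof}

For the fresh codebook, each count is binomial. A binomial variable $Z$ with mean
$\mu>0$ satisfies
\[
\E[Z-\tau\mu]_+\le\min\{\mu,\sqrt{\mu/\tau}\}\qquad(\tau\ge1).
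\]
The bound $\mu$ is obvious. For $\tau\le4$, use $\E[Z-\mu]_+\le\sqrt\mu/2$. For
$\tau>4$, use $[z-e]_+\le z^2/(4e)$ with $z=Z-\mu$ and $e=(\tau-1)\mu$. This gives
the bound $1/\tau$, and $\min\{\mu,1/\tau\}\le\sqrt{\mu/\tau}$. Consequently,
\begin{equation}
\E_{\calC'}\Phi(\nu,\calC')\le\sum_a\bar\mu(a)\min\bigl\{1,\ (\tau MP_n(S_a))^{-1/2}\bigr\}.
\label{eq:freshbound}
\end{equation}

Choose $b>B$ with $F(b)<\theta$. By \eqref{eq:dom}, the cells with
$P_0(\pi)<e^{-nb}$ have $\bar\mu$-mass at most $\kappa_ne^{-n(b-B)}$. Now apply parts
(ii) and (iii) of Lemma~\ref{lem:cells}, with $A$ the set of all sensors. Outside a
set of cells of $\bar\mu$-mass $o(1)$,
\[
\tau MP_n(S_a)\ge\tau M\eta\Lambda^{-k}e^{-n\theta}\ge\eta\Lambda^{-k}e^{n\epsilon}\to\infty .
\]
So \eqref{eq:freshbound} is $o(1)$, and \eqref{eq:parmain} becomes
$1-\beta\le\tau\kappa_n\alpha+o(1)$. Letting $\theta\downarrow F(B)$ and
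$\epsilon\downarrow0$ gives $\Epar\le[F(B)-R]_+$. If $R>F(B)$, we can choose
$\theta+\epsilon<R$. Then $\tau=1$, and \eqref{eq:blind} follows. This completes the
proof of Theorem~\ref{thm:par}.

\subsection{The interactive converse for $J<R<I$}

The cells of an interactive scheme are not tuples of separate messages, so the
sampling in Lemma~\ref{lem:fresh} is unavailable. We control the cells one at a
time instead.

\begin{lemma}\label{lem:counts}
A typical $\calC$ has the following property. Let $A$ be any non-empty set of
sensors, and for $j\in A$ let $\ell_j$ be any level and $S_j\in\calS_{\ell_j}$. Put
$S=\{x^n:\bx_j\in S_j\ \text{for all}\ j\in A\}$ and
$H=n^8G/\min_{j\in A}v_{\ell_j}$. Then
\begin{align}
N(S)&\le2\max\{MP_n(S),H\},\label{eq:up}\\
N(S)&\ge(1-\eta)MP_n(S)\qquad\text{if }MP_n(S)\ge H.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
By \ref{T2}, each inequality fails with probability at most $e^{-H/(3n^2)}$. Given $A$
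and the levels, Lemma~\ref{lem:simple} leaves at most $e^{kH/n^3}$ choices of the
sets. There are polynomially many choices of $A$ and the levels, and $H\ge n^8$. The
union bound completes the proof.
\end{proof}

Fix $0<b<b'<B^*$. Since $\rho F(b'/\rho)<R-J$, we can choose $\theta$, and then
$\epsilon$, such that
\begin{equation}
\rho F(b'/\rho)<\theta<R-J-2\epsilon .
\label{eq:theta}
\end{equation}
Fix a typical $\calC$ and an interactive scheme with budget $B$.

\paragraph{Step 1: the early part of the protocol detects nothing.}
The product form \eqref{eq:rect} and the numbers $q_j$ are defined for partial
transcripts as well. Stop the protocol as soon as
\begin{equation}
\prod_{i\ne j}q_i<e^{-nb}\quad\text{for some }j,
\label{eq:cut}
\end{equation}
and say in that case that the run is \emph{cut}. Steps 1 and 2 concern the
transcripts $\pi'$ and the cells of this stopped protocol.

When a sensor writes a bit, its $q_j$ is multiplied by the conditional
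$P_0$-probability of that bit, and the other factors do not change. At most $2nB$ bits
are written. So, with $P_0$-probability at least $1-2nBe^{-n(b'-b)}$, no written bit
has conditional probability below $e^{-n(b'-b)}$. In that event
$\prod_{i\ne j}q_i(\pi')\ge e^{-nb'}$ for every $j$.

Call a cell \emph{good} if it satisfies \eqref{eq:thick} and
\begin{equation}
\prod_{i\ne j}v_{\ell_i}<e^{n\theta}\quad\text{for every }j.
\label{eq:good}
\end{equation}
By \eqref{eq:dom} and Lemma~\ref{lem:cells}, with part (iii) applied to each set of
$k-1$ sensors, the good cells have $\bar\mu$-mass $1-o(1)$. For a good cell,
\eqref{eq:thick}, \eqref{eq:good} and \eqref{eq:theta} give
\[
MP_n(S_a)\ge\frac{\eta\Lambda^{-k}Me^{-n\theta}}{\min_jv_{\ell_j}}
\ge\frac{\eta\Lambda^{-k}e^{n\epsilon}G}{\min_jv_{\ell_j}}
\ge\frac{n^8G}{\min_jv_{\ell_j}} .
\]
Hence $\mu_1(a)\ge(1-\eta)\bar\mu(a)$, by \eqref{eq:down}.

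These lower bounds add up to $1-o(1)$, so they account for almost all of the
probability under $\calH_1$. In particular, a good cell is selected with
$P_1$-probability $1-o(1)$. Moreover, for every set $D$ of stopped transcripts,
\begin{equation}
P_1(D)\le1-(1-\eta)\,\bar\mu\{a\text{ good}:\pi'\notin D\}\le\kappa_nP_0(D)+o(1).
\label{eq:early}
\end{equation}

If $B<B^*$, choose $b>B$. There are at most $e^{nB}$ cut transcripts, and each has
$P_0(\pi')<e^{-nb}$. Apply \eqref{eq:early} to the set of transcripts that are cut or
accepting. This gives
\[
1-\beta\le\kappa_n\bigl(\alpha+e^{-n(b-B)}\bigr)+o(1),
\]
which proves Theorem~\ref{thm:int}(a).

\paragraph{Step 2: a run that is cut has spent part of its budget on noise.}
From now on, let $B^*\le B\le B^*+J$. Consider a good cell with $S_a\ne\emptyset$
whose transcript is cut, and let $j$ satisfy \eqref{eq:cut}. On $S_a$ we have
$q_jw_{\ell_j}\le q_jh_j\le1$. Together with \eqref{eq:cut} and \eqref{eq:good}, this
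gives $\nu(a)\le e^{-n(b-\theta)}$.

Given $x^n$ and $\pi'$, a cell with $\nu(a)<\eta\Lambda^{-k}V(\pi'|x^n)$ is selected
with probability at most $\eta$. Therefore, outside an event of $P_1$-probability
$o(1)$, a run that is cut has a complete transcript $\pi$ with
\[
V(\pi|x^n)\le V(\pi'|x^n)\le\eta^{-1}\Lambda^ke^{-n(b-\theta)}\le e^{-n(b-R+J)} .
\]
By \eqref{eq:early}, the runs that accept without being cut have $P_1$-probability at
most $\kappa_n\alpha+o(1)$.

We now pass to the cells of the complete protocol. By \eqref{eq:sub}, the selected
cell has $\nu(a)\le V(\pi|x^n)$. There are at most $\Lambda^ke^{nB}$ cells, so those
with $\mu_1(a)<e^{-n(B+\epsilon)}$ have total $\mu_1$-mass $o(1)$. With
Lemma~\ref{lem:cells}(i), we obtain
\begin{equation}
1-\beta\le\kappa_n\alpha+\sum_{a\in\mathcal A}\mu_1(a)+o(1),
\label{eq:late}
\end{equation}
where $\mathcal A$ is the set of accepting cells with $\nu(a)\le e^{-n(b-R+J)}$ and
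$\mu_1(a)\ge e^{-n(B+\epsilon)}$. For $a\in\mathcal A$, the count
$Z=N(S_a)=M\mu_1(a)/\nu(a)$ satisfies
\begin{equation}
G/Z\le e^{nr'},\qquad r'=B-b+2\epsilon .
\label{eq:Z}
\end{equation}

\paragraph{Step 3: a cell with many codewords has a limited likelihood ratio.}
Fix $a\in\mathcal A$. Let $A$ be the set of sensors with $v_{\ell_j}>2n^8G/Z$, and let
$c=k-|A|$. Informally, $c$ counts the sensors whose sets are complex enough to have
been fitted to the $Z$ codewords of the cell.

If $A\ne\emptyset$, let $S\supseteq S_a$ be the set that constrains only the segments
in $A$, and apply \eqref{eq:up} to it. Here $2H<Z\le N(S)$, so $Z\le2MP_n(S)$. By
\eqref{eq:sandwich} and Markov's inequality, the $j$th factor of $S$ has i.i.d.\
probability at most $1/v_{\ell_j}$. Hence
\begin{equation}
Z\prod_{j\in A}v_{\ell_j}\le2\kappa_nM .
\label{eq:generic}
\end{equation}
This inequality is trivially true for $A=\emptyset$ as well. By the definition of $A$,
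\[
\frac{\mu_1(a)}{P_0(\pi)}\le\frac ZM\prod_jv_{\ell_j}
\le\frac ZM\Bigl(\frac{2n^8G}{Z}\Bigr)^{c}\prod_{j\in A}v_{\ell_j}.
\]
We bound the last product in two ways, by \eqref{eq:generic} and by $G^{k-c}$, and then
use \eqref{eq:Z}. For $c=0$, the ratio is at most $2\kappa_n$. For $c\ge1$, it is at most
\[
2\kappa_n(2n^8)^k\exp\Bigl\{n\min\bigl\{cr',\ (k-c+1)(J+\epsilon)-R+(c-1)r'\bigr\}\Bigr\}.
\]
As $b\uparrow B^*$ and $\epsilon\downarrow0$, we have $r'\to r$, and the minimum tends to
the $c$th term of \eqref{eq:upper}. Note also that $\overline E\ge0$.

Each transcript has $\Lambda^k$ cells. So, for any $\epsilon'>0$, a suitable choice of
$b$ and $\epsilon$ turns \eqref{eq:late} into
\[
1-\beta\le e^{n(\overline E(R,B)+\epsilon')}\alpha+o(1).
\]
This proves the upper bound in part (b), and completes the proof of
Theorem~\ref{thm:int}.

\end{document}
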